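\documentclass[12pt]{article}
\usepackage{amsmath}
\begin{document}

\centerline{\bf Lagrange Interpolation and the Random Matrix Model of QCD$_3$}
\vskip 1.2cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf Abstract}
\medskip

We give a short proof of the formulae of Verbaarschot and Zahed for the
spectrum of the massless Gaussian random matrix model of three dimensional QCD.
Even and odd numbers $N_f$ of flavors are treated together. As in their
formulae, the matrix size $N$ is even when $N_f$ is odd. One basis, written
down by Lagrange interpolation, gives the exact spectral density, its
microscopic limit and, for $N_f\ge1$, the two quadratic sum rules for the
inverse eigenvalues. Neither orthogonal polynomials nor saddle points are
needed. The sum rules are found to be exact for every even $N$.

\vskip 1.2cm

A quark condensate signals an accumulation of small eigenvalues of the Dirac
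operator \cite{BC}. In a finite volume these eigenvalues obey sum rules
\cite{LS}, which in four dimensions are reproduced by a random matrix model
\cite{SV}. For three dimensions, Verbaarschot and Zahed \cite{VZ} proposed the
Gaussian Hermitian ensemble weighted by $N_f$ fermion determinants. Their main
result is the spectral density of the massless model, both at finite $N$ and on
the scale of the level spacing, together with two sum rules.

The derivation in \cite{VZ} has three parts. For even $N_f$, where the limit is
due to Nagao and Slevin \cite{NS}, it uses the orthogonality and norms of the
Laguerre polynomials, the Christoffel-Darboux formula and Laguerre asymptotics.
For odd $N_f$ the weight changes sign and a substitute for orthogonal
polynomials has to be built, a construction developed further by Christiansen
\cite{C}. The sum rules come from a saddle point approximation and integrals
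over the flavor group. Later work established universality \cite{ADMN,C,KV}.
For even weights one can also split the singular values into two independent
ensembles on the half line \cite{F,EL}, which here leaves the Laguerre hard
edge problem to be solved.

In this letter the three parts are replaced by one calculation. We leave the
monomials in one Vandermonde determinant as they are, and write down their dual
basis by applying Lagrange polynomials of the dilatation operator to the
Gaussian. The sum rules then reduce to single moments of this basis, and one
differentiation factorizes the sum that gives the density.

The closest earlier work concerns ensembles of derivative type, where the
dilatation operator is used in this manner on the half line. There the analogue
of our product formula (\ref{exact}) is due to Kieburg and K\"osters \cite{KK}
(see also \cite{KZ}). Forrester and Li \cite{FL} derived it from recurrences
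for a biorthogonal pair, and took hard edge limits term by term. Lagrange sums
like ours arise as residues of the double contour integral of Claeys and Zhang
\cite{CZ}, and Borodin \cite{B} obtained hard edge limits by inverting a moment
matrix in the monomial basis. Our contribution is to start from the Lagrange
basis, on the whole line and with a weight of either parity, so that no
recurrences or contour integrals occur. None of the results just mentioned is
assumed below.

Fix $\Sigma>0$ and integers $N_f\ge0$, $N\ge2$. Up to a constant factor, the
eigenvalue weight of the massless model is
\begin{equation}
W=\prod_{k<l}(\lambda_k-\lambda_l)^2\prod_{k=1}^N
\lambda_k^{N_f}e^{-a^2\lambda_k^2},\qquad a=\Sigma\sqrt{N/2}.
\label{W}
\end{equation}
Let $Z$ be its integral over all real $\lambda_k$. If $NN_f$ is odd, then $Z=0$
by reflection, and no density is computed in \cite{VZ}. {\em We assume
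throughout that $NN_f$ is even.} We shall see that $Z\ne0$, so that averages
with respect to $W/Z$ are defined. The spectral density is
$\rho(\lambda)=\langle\sum_k\delta(\lambda-\lambda_k)\rangle$. The statements
to be proved are the sum rules (\ref{sreven}) and (\ref{srodd}), the exact
density (\ref{exact}), and the microscopic limits (\ref{even}) and (\ref{odd}).

Put $x_k=a\lambda_k$ and $\rho(\lambda)=aR(a\lambda)$. We absorb the fermion
determinant into one Vandermonde determinant and the Gaussian into the other,
\begin{equation}
W\propto\det\big[x_k^{\,p}\big]_{p\in E}\;
\det\big[x_k^{\,j}e^{-x_k^2}\big]_{0\le j<N},
\qquad E=\{N_f,\dots,N_f+N-1\}.
\label{dets}
\end{equation}
The set $E$ consists of two ladders $E_b=\{b,b+2,\dots,b+2n-2\}$. One has
$b=N_f$ and $n=\lceil N/2\rceil$, the other $b=N_f+1$ and
$n=\lfloor N/2\rfloor$. For either ladder, let $\epsilon\in\{0,1\}$ be the
parity of $b$, and set
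\[
\alpha=\frac{b+\epsilon-1}2,\qquad g(x)=x^\epsilon e^{-x^2},\qquad
\mu_q=\int x^qg\,dx=\Gamma\Big(\frac{q+\epsilon+1}2\Big),
\]
where $q\ge-1$ has parity $\epsilon$. Integrals without limits run over the
real line, and the dependence on the ladder is suppressed. For even $N_f$ the
two values of $\alpha$ are $(N_f-1)/2$ and $(N_f+1)/2$. For odd $N_f$ both are
$N_f/2$.

The operator $Df=-(xf)'$ acts on polynomials times $e^{-x^2}$. It preserves
parity, raises the degree by two, and satisfies
\begin{equation}
D(x^qf)=x^q(D-q)f.
\label{D}
\end{equation}
The left side is a total derivative, so $\int x^qDf\,dx=q\int x^qf\,dx$ for
integers $q\ge0$, and also for $q=-1$ if $f$ is odd. Thus a polynomial in $D$,
when integrated against $x^q$, is simply evaluated at $q$. For $p\in E_b$ we
therefore define
\begin{equation}
\omega(t)=\prod_{q\in E_b}(t-q),\qquad
\ell_p(t)=\frac{\omega(t)}{(t-p)\,\omega'(p)},\qquad
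\phi_p=\frac{\ell_p(D)g}{\mu_p},
\label{phi}
\end{equation}
and obtain
\begin{equation}
\int x^q\phi_p\,dx=
\begin{cases}
\ell_p(q)\,\mu_q/\mu_p, & q-p\ \text{even},\ q\ge-1,\\
0, & q-p\ \text{odd},\ q\ge0.
\end{cases}
\label{dual}
\end{equation}
Since $\ell_p$ is the Lagrange polynomial of the ladder, this equals
$\delta_{pq}$ for all $p,q\in E$. In particular, the $N$ functions $\phi_p$ are
linearly independent.

The polynomial part of $\phi_p$ has degree $\epsilon+2n-2\le N-1$. This
inequality is clear for even $N$. For odd $N$ it holds because $N_f$ is even,
so that the longer ladder has $\epsilon=0$. Hence the $\phi_p$ are a basis of
the span of the $x^je^{-x^2}$ with $0\le j<N$, and the second determinant in
(\ref{dets}) is a nonzero multiple of $\det[\phi_p(x_k)]$. Expanding two
determinants over permutations and integrating each variable gives
Andr\'eief's identity,
\begin{equation}
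\int\det[x_k^{\,p}]\,\det[\phi_q(x_k)]\prod_ku(x_k)\,dx_k
=N!\,\det\Big[\int u\,x^p\phi_q\,dx\Big]_{p,q\in E}.
\label{And}
\end{equation}
For $u=1$ the right side is $N!$, which proves $Z\ne0$. For $u=1+th$ we get
\begin{equation}
\Big\langle\prod_k\big(1+th(x_k)\big)\Big\rangle=\det(1+tA),
\qquad A_{pq}=\int h\,x^p\phi_q\,dx.
\label{gen}
\end{equation}
All integrals converge absolutely if $h$ is bounded, or if $h=1/x$ and
$N_f\ge1$. The term linear in $t$, for arbitrary bounded $h$, gives
\begin{equation}
R=R_{N_f}+R_{N_f+1},\qquad R_b(x)=\sum_{p\in E_b}x^p\phi_p(x).
\label{R}
\end{equation}
Positivity of the weight has played no role.

We take the sum rules first. For $N_f\ge1$ they concern
\[
S_1=\frac1{N^2}\Big\langle\sum_k\frac1{\lambda_k^2}\Big\rangle
=\frac1{N^2}\int\frac{\rho(\lambda)}{\lambda^2}\,d\lambda,
\qquad
S_2=\frac1{N^2}\Big\langle\sum_{k\ne l}\frac1{\lambda_k\lambda_l}\Big\rangle .
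\]
For $N_f=1$ the $N$-fold integral in $S_1$ is not absolutely convergent, and
the integral over $\rho$ is its definition. By (\ref{R}) we need the moments
$c_p=\int x^{p-2}\phi_p\,dx$. They vanish by (\ref{dual}) unless $p$ is the
bottom of its ladder, where
\begin{equation}
c_b=\ell_b(b-2)\,\frac{\mu_{b-2}}{\mu_b}
=\Big(\prod_{i=1}^{n-1}\frac{i+1}{i}\Big)
\frac{\Gamma(\alpha)}{\Gamma(\alpha+1)}=\frac n\alpha .
\label{c}
\end{equation}
For $S_2$, take $h=1/x$ in (\ref{gen}). Then $A_{pp}=0$ by parity, and
$A_{qp}=\delta_{q,p+1}$ for $q>p$, while $A_{p,p+1}=c_{p+1}$. The coefficient
of $t^2$ is therefore
\[
\Big\langle\sum_{k<l}\frac1{x_kx_l}\Big\rangle
=-\sum_{p<q}A_{pq}A_{qp}=-c_{N_f+1}.
\]
Since $a^2/N^2=\Sigma^2/(2N)$, we have $S_1=\Sigma^2(c_{N_f}+c_{N_f+1})/(2N)$
and $S_2=-\Sigma^2c_{N_f+1}/N$. For every even $N$ this reads
\begin{align}
S_1&=\frac{N_f\,\Sigma^2}{N_f^2-1},&
S_2&=-\frac{\Sigma^2}{N_f+1}&&(N_f\ge2\ \text{even}),
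\label{sreven}\\
S_1&=\frac{\Sigma^2}{N_f},&
S_2&=-\frac{\Sigma^2}{N_f}&&(N_f\ \text{odd}).
\label{srodd}
\end{align}
These are the sum rules obtained in \cite{VZ} to leading order in $1/N$. For
odd $N$, the two values in (\ref{sreven}) are multiplied by $1+1/(NN_f)$ and
$1-1/N$ respectively, so their limits are the same. A similar exactness at
finite $N$ was noticed in \cite{SV} for the first sum rule of the one-flavor
chiral model.

Next we evaluate the sum (\ref{R}). When $D$ acts on its $p$-th term,
(\ref{D}) supplies the factor $D-p$, which is just the factor missing from
$\ell_p(D)$. Every term then contains the same function $\omega(D)g$, and
\begin{equation}
-(xR_b)'=\Big(\sum_{p\in E_b}\frac{x^p}{\mu_p\,\omega'(p)}\Big)\;\omega(D)g .
\label{factor}
\end{equation}
Both factors are explicit. For $p=b+2i$ we have $\mu_p=\Gamma(\alpha+1+i)$ and
$\omega'(p)=(-2)^{n-1}(-1)^i\,i!\,(n-1-i)!$. Since $Dx^r=-(r+1)x^r$, the
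operator $\omega(D)$ multiplies the term $x^{\epsilon+2j}$ in the Taylor series
of the entire function $g$ by
\[
\omega(-\epsilon-2j-1)=(-2)^n\,\frac{\Gamma(n+\alpha+1+j)}{\Gamma(\alpha+1+j)}.
\]
So the two factors in (\ref{factor}) are
\begin{equation}
(-2)^{1-n}x^b\,U_n(x^2)\qquad\text{and}\qquad(-2)^nx^\epsilon\,V_n(x^2),
\label{two}
\end{equation}
where
\[
U_n(y)=\sum_{i=0}^{n-1}\frac{(-y)^i}{i!\,(n-1-i)!\,\Gamma(\alpha+1+i)},\qquad
V_n(y)=\sum_{j=0}^\infty
\frac{\Gamma(n+\alpha+1+j)\,(-y)^j}{j!\,\Gamma(\alpha+1+j)} .
\]
Integrating from $0$ gives the exact density for both parities of $N_f$,
\begin{equation}
R_b(x)=\frac2x\int_0^xt^{2\alpha+1}\,U_n(t^2)\,V_n(t^2)\,dt .
\label{exact}
\end{equation}
Here $2\alpha+1=b+\epsilon$ is a nonnegative even integer, so $R_b$ is even.

The microscopic limit, $N\to\infty$ at fixed $N_f$, can now be taken term by
term. The functions $(n-1)!\,U_n(y/n)$ and $V_n(y/n)/\Gamma(n+\alpha+1)$ are
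obtained from the Bessel series
\begin{equation}
\sum_{j=0}^\infty\frac{(-y)^j}{j!\,\Gamma(\alpha+1+j)}
=y^{-\alpha/2}J_\alpha(2\sqrt y)
\label{J}
\end{equation}
by multiplying its $j$-th term by
\[
\prod_{r=1}^j\Big(1-\frac rn\Big)\qquad\text{and}\qquad
\prod_{r=1}^j\Big(1+\frac{\alpha+r}n\Big),
\]
respectively. The first product is zero for $j\ge n$. Both tend to $1$ at fixed
$j$, and both lie between $0$ and $\prod_{r=1}^j(\alpha+1+r)$. The $j$-th terms
are thus bounded by $(\alpha+1+j)|y|^j/(j!\,\Gamma(\alpha+2))$, which is
summable and independent of $n$. Hence both functions tend to (\ref{J}),
uniformly for bounded $y$.

The contribution of one ladder to $N^{-1}\rho(z/N)$ is
$r_b(z)=(a/N)R_b(az/N)$. Put $\kappa=na^2/N^2$, which tends to $\Sigma^2/4$.
From (\ref{exact}) and $\Gamma(n+\alpha+1)/(n-1)!\sim n^{\alpha+1}$ we find
\[
(zr_b)'=2\Big(\frac\kappa n\Big)^{\alpha+1}z^{2\alpha+1}\,
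U_n\Big(\frac{\kappa z^2}n\Big)V_n\Big(\frac{\kappa z^2}n\Big)
\;\longrightarrow\;\frac{\Sigma^2z}2J_\alpha^2(\Sigma z),
\]
uniformly for bounded $z>0$. Since $r_b(z)$ is the mean of this derivative over
$[0,z]$, it also converges uniformly. Its limit is given by Lommel's integral,
\begin{equation}
\int_0^s2tJ_\alpha^2(t)\,dt
=s^2\big[J_\alpha^2(s)-J_{\alpha+1}(s)J_{\alpha-1}(s)\big].
\label{Lommel}
\end{equation}
To check (\ref{Lommel}), use the recurrences
$(sJ_{\alpha\pm1})'=\pm(sJ_\alpha-\alpha J_{\alpha\pm1})$ and
$J_{\alpha-1}-J_{\alpha+1}=2J_\alpha'$. They give
$(s^2J_{\alpha+1}J_{\alpha-1})'=2s^2J_\alpha J_\alpha'$, so the two sides have
the same derivative. Both vanish at $s=0$ because $\alpha\ge-1/2$.

Adding the two ladders, we conclude that
$\rho_S(z)=\lim_{N\to\infty}N^{-1}\rho(z/N)$ exists uniformly on bounded
intervals and is continuous and even. For $z>0$ and even $N_f$,
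\begin{equation}
\rho_S(z)=\frac{\Sigma^2z}4\Big[
J_{\frac{N_f-1}2}^2-J_{\frac{N_f+1}2}J_{\frac{N_f-3}2}
+J_{\frac{N_f+1}2}^2-J_{\frac{N_f+3}2}J_{\frac{N_f-1}2}\Big],
\label{even}
\end{equation}
and for odd $N_f$, with the limit taken through even $N$,
\begin{equation}
\rho_S(z)=\frac{\Sigma^2z}2\Big[
J_{\frac{N_f}2}^2-J_{\frac{N_f}2+1}J_{\frac{N_f}2-1}\Big].
\label{odd}
\end{equation}
All Bessel functions have argument $\Sigma z$. This completes the proof.

Two comments connect these formulae with their printed form in \cite{VZ}.
First, the argument of the Bessel functions is written there as $z$, which
corresponds to $\Sigma=1$, and the counterpart of (\ref{odd}) carries a factor
$(-1)^{N/2}$. This factor is the sign of our $Z$. It appears if one divides by
$|Z|$, and is absent from the normalized density. Indeed, by the expansion used
for (\ref{And}), $Z$ is a positive multiple of $\det H$, where
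$H_{ij}=\int x^{N_f+i+j}e^{-x^2}dx$ for $0\le i,j<N$. For odd $N_f$,
conjugation by ${\rm diag}((-1)^i)$ turns this invertible symmetric matrix into
$-H$, so exactly half of its eigenvalues are negative.

Second, the density at finite $N$ is given in \cite{VZ} as a sum over Laguerre
polynomials. We did not need this form, but it follows on writing the
interpolation polynomial $t\mapsto\sum_p(x^p/\mu_p)\ell_p(t)$ behind (\ref{R})
in Newton's form. The $k$-th Newton term is the divided difference on the first
$k+1$ nodes, times the polynomial $\omega$ of the first $k$ nodes. This divided
difference is the first factor in (\ref{factor}) with $n=k+1$. Hence
(\ref{two}) gives
\[
R_b=x^{2\alpha+1}\sum_{k=0}^{n-1}U_{k+1}(x^2)V_k(x^2)
=x^{2\alpha+1}e^{-x^2}\sum_{k=0}^{n-1}
\frac{k!\,L_k^\alpha(x^2)^2}{\Gamma(k+\alpha+1)} .
\]
The last step uses the defining series
$L_k^\alpha=\Gamma(k+\alpha+1)U_{k+1}$ and Rodrigues' formula
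$k!\,e^{-y}L_k^\alpha(y)=y^{-\alpha}(d/dy)^k(y^{k+\alpha}e^{-y})$
\cite[\S5.1]{Sz}, whose right side is $V_k(y)$.

In summary, for the massless Gaussian model with $NN_f$ even, the exact
density, its microscopic limit and (for $N_f\ge1$) the sum rules all follow
from the identity (\ref{D}), used once to produce the dual basis and once to
sum over it. The parity of $N_f$ enters the result only through the two values
of $\alpha$. The argument relies on the Gaussian weight and the vanishing
masses. It does not address universality, the massive effective partition
functions of \cite{VZ}, or their conjecture that the model describes the gauge
theory.

\begin{thebibliography}{99}
\bibitem{BC} T. Banks and A. Casher, Nucl. Phys. B169 (1980) 103.
\bibitem{LS} H. Leutwyler and A. Smilga, Phys. Rev. D46 (1992) 5607.
\bibitem{SV} E.V. Shuryak and J.J.M. Verbaarschot, Nucl. Phys. A560 (1993) 306,
hep-th/9212088.
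\bibitem{VZ} J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. 73 (1994) 2288,
hep-th/9405005.
\bibitem{NS} T. Nagao and K. Slevin, J. Math. Phys. 34 (1993) 2075.
\bibitem{C} J. Christiansen, {\em Odd-flavored QCD$_3$ and random matrix
theory}, hep-th/9809194.
\bibitem{ADMN} G. Akemann, P.H. Damgaard, U. Magnea and S. Nishigaki,
Nucl. Phys. B487 (1997) 721, hep-th/9609174.
\bibitem{KV} A.B.J. Kuijlaars and M. Vanlessen, Commun. Math. Phys. 243 (2003)
163.
\bibitem{F} P.J. Forrester, Forum Math. 18 (2006) 711.
\bibitem{EL} A. Edelman and M. La Croix, {\em The singular values of the GUE
(less is more)}, arXiv:1410.7065.
\bibitem{KK} M. Kieburg and H. K\"osters, Random Matrices Theory Appl. 5 (2016)
1650015.
\bibitem{KZ} A.B.J. Kuijlaars and L. Zhang, Commun. Math. Phys. 332 (2014) 759.
\bibitem{FL} P.J. Forrester and S.-H. Li, {\em Rate of convergence at the hard
edge for various P\'olya ensembles of positive definite matrices},
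arXiv:2008.01319.
\bibitem{CZ} T. Claeys and J. Zhang, {\em Biorthogonal ensembles of derivative
type}, arXiv:2601.18427.
\bibitem{B} A. Borodin, {\em Biorthogonal ensembles}, math/9804027.
\bibitem{Sz} G. Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed., American
Mathematical Society, 1975.
\end{thebibliography}

\end{document}
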